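# The exact price of recovery in time-uniform PAC prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

Time-uniform PAC prediction sets have the required probability content at all times simultaneously, provided the data are IID. Scharfstein and Kuchibhotla (2026) observed in simulation that their online sets regain coverage after a change of distribution, and left the theory open. We determine what a guarantee of recovery costs.

Require coverage at every time $t$ whose last $\rho t$ observations share a distribution, in a stream with up to $t/\log^2t$ change points by time $t$. We show that the optimal excess coverage on IID data is asymptotically
$$\sqrt{\frac{2\alpha(1-\alpha)\log\log t}{N_t}},\qquad N_t=t\min\Big\{1,\frac{4\rho}{1+\rho}\Big\}.$$
Thus recovery by time $3s/2$ from a change at time $s$ is free to first order, and recovery by any smaller multiple of $s$ is not. If the stream may change arbitrarily often, the critical time becomes $2s$, and $N_t=4\rho(1-\rho)t$ for $\rho\le1/2$. We also find the sharp constant for polynomial delays. The lower bounds allow randomization and extend to the Lebesgue measure of arbitrary sets. They are matched by explicit algorithms that are valid in finite samples.

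## 1 Introduction

A prediction set attached to a black box model usually stays in service while new data arrive. It should be valid whenever it is consulted. It should also approach the oracle set when the data are stable, and become valid again soon after their distribution changes. The last two goals conflict, because one rewards remembering and the other rewards forgetting. This paper finds the exact first-order trade-off.

Scharfstein and Kuchibhotla (2026) formalize the first goal. For IID observations with law $\mu$, sets $\widehat C_t$ built from $Z_1,\dots,Z_t$ are *time-uniform probably approximately correct* (TUPAC) if
$$\mathbb P\{\mu(\widehat C_t)\ge1-\alpha\text{ for all }t\}\ge1-\delta .$$
Confidence sequences for quantiles (Howard and Ramdas, 2022) achieve this with excess coverage $\mu(\widehat C_t)-(1-\alpha)$ of order $\sqrt{\log\log t/t}$; see also Avelin (2023). The iterated logarithm is unavoidable (Farrell, 1964; Duchi and Haque, 2024; Hultberg et al., 2026). Scharfstein and Kuchibhotla also give an online algorithm that recalibrates over geometric epochs. They simulate its recovery from a change point and ask for theory beyond the IID setting.

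Work on changing streams has mostly pursued other guarantees. Fang (2026) shows that coverage at *every* time under unknown shifts forces unbounded sets, and therefore controls running and rolling averages of miscoverage. Mineiro and Howard (2023) give confidence bands for a running average of distributions. Liang et al. (2026) bound cumulative coverage error, optimally up to logarithmic factors. Bhattacharyya and Ramdas (2026) find the optimal delay for detecting a fixed change. We ask instead for coverage at individual times after a grace period, including after changes too small to be detected.

Formally, a *stream* is a sequence of independent observations $Z_t$ with unknown laws $\mu_t$. Given a delay $D_t$, call $t$ *settled* if $\mu_s=\mu_t$ for all $s\in(t-D_t,t]$. The recovery goal is
$$\mathbb P\{\mu_t(\widehat C_t)\ge1-\alpha\text{ for all settled }t\}\ge1-\delta. \tag{R}$$
On IID streams this is the TUPAC goal. We treat two kinds of delay:

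- *Proportional:* $D_t=\rho t$ with $\rho\in(0,1]$. Put $\Lambda_t=\log\log t$.
- *Polynomial:* $D_t=t^\gamma$ with $\gamma\in(0,1)$. Put $\rho=0$ and $\Lambda_t=(1-\gamma)\log t$.

A stream is *slowly changing* if $\sum_{s<t}d_{\rm TV}(\mu_s,\mu_{s+1})\le t/\log^2t$ for all $t\ge3$. This includes every piecewise IID stream with at most that many change points, whatever their sizes.

Our main result is that, among procedures satisfying (R), the optimal excess coverage on IID data is asymptotically
$$u_t=\sqrt{\frac{2\alpha(1-\alpha)\Lambda_t}{N_t}}, \tag{1}$$
with the effective sample size $N_t$ given in Table 1.

| Streams on which (R) is required | $N_t$ for $D_t=\rho t$ | $N_t=t$ exactly when | $N_t$ for $D_t=t^\gamma$ |
|---|---|---|---|
| All | $4r(1-r)t$, with $r=\min\{\rho,1/2\}$ | $\rho\ge1/2$ | $4t^\gamma$ |
| Slowly changing | $4rt/(1+r)$, with $r=\min\{\rho,1/3\}$ | $\rho\ge1/3$ | $4t^\gamma$ |

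*Table 1: Optimal effective sample sizes. The value $N_t=t$ is optimal even when validity is required only on IID streams.*

For comparison, the online algorithm of Scharfstein and Kuchibhotla with doubling epochs calibrates on data observed after time $t/4$. This corresponds to $\rho=3/4$, or recovery by time $4s$ from a change at time $s$. Its union bound, with polynomial weights, has a margin of order $\sqrt{\log t/t}$. Table 1 shows how far the delay and the margin can be improved together. Shorter epochs cannot reach this limit: a threshold computed from the last $D_t$ scores alone has effective sample size at most $D_t$.

Old observations help even though they cannot be trusted. We use them to propose a threshold, which is then tested on recent data. A union bound is needed only over the proposals that undercover. On IID data these are rare, and the algorithm certifies this by keeping a conservative estimate of their number. The two rows of Table 1 reflect how precisely that number can be estimated.

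Several tools are borrowed. Our accounting is a staged version of the Adaptive-Spending procedure of Tian and Ramdas (2021), with pending outcomes treated pessimistically as in Zrnic et al. (2021). The estimate in Section 2 is of the type used by Storey (2002). The one in Section 3 estimates a square by sample splitting, as in Bickel and Ritov (1988). The lower bound combines sparse mixtures (Ingster, 1997; Donoho and Jin, 2004) with a change of baseline in the tradition of Farrell (1964). The case $\rho=1$ is essentially classical. Our contribution is the trade-off for shorter delays, including its two critical values.

**Notation and assumptions.** The sample space $\mathcal Z$ is standard Borel, $\alpha,\delta\in(0,1)$ are fixed, and $\sigma^2=\alpha(1-\alpha)$. We are given a transformation $R:\mathcal Z\to\mathbb R$ and call $R(Z_t)$ a score. A law is *regular* if the score has a continuous distribution under it. We write $\mathbb P_\mu$ for IID sampling from $\mu$. A stream is *eventually* $\mu$ if $\mu_t=\mu$ for all large $t$. Procedures may use independent randomization.

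**Organization.** Section 2 presents the algorithm and treats arbitrary streams. Section 3 refines it for slowly changing streams. Section 4 gives the lower bounds and oracle inequalities, and Section 5 discusses limitations. Proofs are in Appendix A.

## 2 Recovery on arbitrary streams

The reported set changes only at deterministic update times $t_1<t_2<\cdots$, and equals $\mathcal Z$ before $t_1$. Update $j$ has a window $W_j=(s_j,t_j]$ containing $n_j$ observations. The integers $s_j$ are nondecreasing, and $s_j\ge t-D_t$ for all $t\in[t_j,t_{j+1})$. Let $F_j$ be the distribution function of $\mathrm{Bin}(n_j,\alpha)$.

Updates are grouped into stages $J_l=\{2^{l-1},\dots,2^l-1\}$, $l\ge1$, and stage $l$ has a budget $M_l>0$. Update $j$ incurs an integrable *charge* $\psi_j$, which may be negative. The charge is at most a deterministic number $\bar\psi_j$ and becomes known at a deterministic time $t_j'\ge t_j$. It may use coins tossed at time $t_j$. Let $\mathcal F_s$ be generated by the data and coins up to time $s$.

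**Algorithm 1 (Propose and test).** The inputs also include levels $\beta_j\in(0,1)$. At time $t_j$, where $j\in J_l$:

1. *Propose* $\widehat q_j$, the $\lceil\beta_js_j\rceil$-th largest of the first $s_j$ scores.
2. Declare the update *open* if all earlier updates in $J_l$ were open and
$$\sum_{i\in J_l,\ i\le j}\big(\psi_i\mathbf 1\{t_i'\le s_j\}+\bar\psi_i\mathbf 1\{t_i'>s_j\}\big)\le M_l. \tag{2}$$
3. Let $S_j$ count the scores in $W_j$ that exceed $\widehat q_j$. *Accept* the proposal if the update is open and $F_j(S_j)\le\delta/\{2l(l+1)M_l\}$.
4. Let $i\ge0$ be the largest integer with $F_j(i)\le\delta/\{2j(j+1)\}$. The *fallback* $\widetilde q_j$ is the $(i+1)$-th largest score in $W_j$, or $\infty$ if there is no such $i$.
5. Until the next update, report $\{R\le\min(\widehat q_j,\widetilde q_j)\}$ if the proposal was accepted, and $\{R\le\widetilde q_j\}$ otherwise.

Call proposal $j$ *bad* if the observations in $W_j$ share a law and this law gives $\{R>\widehat q_j\}$ probability greater than $\alpha$.

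**Theorem 2.1.** *Algorithm 1 satisfies (R) on every stream for which*
$$\mathbb E[\psi_j\mid\mathcal F_{s_j}]\ge\mathbf 1\{\text{proposal }j\text{ is bad}\}\quad\text{for all }j. \tag{3}$$

*Proof.* See Section A.1. The expected number of open updates with bad proposals in stage $l$ is at most $M_l$. ∎

We now tune the algorithm. Fix $\varepsilon\in(0,1)$ and constants $r,c,a$, to be specified. Let $d_t=rt$ for proportional delays and $d_t=t^\gamma$ for polynomial delays. Set
$$\begin{gathered}t_{j+1}=t_j+\lceil d_{t_j}/\Lambda_{t_j}\rceil,\qquad s_j=\lceil t_{j+1}-d_{t_{j+1}}\rceil,\qquad x_j=\sqrt{2\sigma^2\log j/n_j},\\ \beta_j=\alpha-(1+\varepsilon/2)c\,x_j,\qquad b_j=\alpha+a\,x_j,\qquad M_l=2^{\,l(1+\varepsilon/4)^2c^2}.\end{gathered}\tag{4}$$
Take $t_1$ large enough that $1\le s_j<t_j$ for all $j$. In finitely many stages we may have $\beta_j\le0$ or an undefined charge. We declare all updates in those stages not open, which preserves validity.

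To first order, $x_j$ is the margin of a union bound over all updates. The constant $c<1$ is the factor by which we improve on it.

**Theorem 2.2.** *Use (4) with $r=\min\{\rho,1/2\}$ and $c=a=1/(2\sqrt{1-r})$. Take $t_j'=t_j$ and*
$$\psi_j=\bar\psi_j\mathbf 1\{S_j\ge n_jb_j\},\qquad\bar\psi_j=1/\mathbb P\{\mathrm{Bin}(n_j,\alpha)\ge n_jb_j\}.$$
*Then Algorithm 1 satisfies (R) on all streams. If the stream is eventually $\mu$ and $\mu$ is regular, then*
$$\mathbb P\{\mu(\widehat C_t)\le1-\alpha+(1+\varepsilon)u_t\}\to1, \tag{5}$$
*with $N_t$ from the first row of Table 1.*

*Proof.* See Section A.2. With probability tending to one, all charges in a stage vanish. ∎

## 3 Recovery on slowly changing streams

The charges of Section 2 are nonnegative, so false alarms accumulate. To do better we center them. Centering requires the miscoverage of the proposal, to a precision that is not available at time $t_j$. We therefore estimate it later, from a much longer stretch of subsequent data.

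Those data cannot be trusted either, and a wrong centering must not produce a negative expected charge. We arrange this by splitting the window in two and multiplying the centered statistics of the halves. The expectation is then nearly a square.

Let $k_j=\lfloor n_j/2\rfloor$, and define
$$h_j(y)=\min\big\{1,(y-k_jb_j)_+/\sqrt{k_j}\big\},\qquad\pi_j(p)=\mathbb E\,h_j(\mathrm{Bin}(k_j,p)).$$
Group the first $2k_j$ times in $W_j$ into consecutive pairs. Using independent fair coins, send one member of each pair to each half. Let $Y_j$ and $Y_j'$ be the values of $h_j$ at the numbers of scores exceeding $\widehat q_j$ in the two halves.

Put $t_j'=t_j+\lceil t_j\log^2t_j\rceil$. Let $\widehat\theta_j$ be the fraction of scores in $(t_j,t_j']$ that exceed $\widehat q_j$, and let $\widehat\pi_j=\pi_j(\widehat\theta_j)$. With $e_j=t_j/(k_j\log^2t_j)$, define
$$\psi_j=\frac{4(Y_j-\widehat\pi_j)(Y_j'-\widehat\pi_j)+e_j}{\pi_j(\alpha)^2}+\mathbf 1\{\widehat\pi_j>\pi_j(\alpha)/2\},\qquad\bar\psi_j=\frac{4+e_j}{\pi_j(\alpha)^2}+1. \tag{6}$$

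**Theorem 3.1.** *Let $D_t=\rho t$. Use (4) and (6) with*
$$r=\min\{\rho,1/3\},\qquad c=\frac{\sqrt{1+r}}2,\qquad a=c\,\frac{1-r}{1+r}.$$
*Then Algorithm 1 satisfies (R) on all slowly changing streams. If the stream is eventually $\mu$ and $\mu$ is regular, then (5) holds with $N_t$ from the second row of Table 1.*

*Proof.* See Section A.3. Among $m$ updates, the centered charges fluctuate by at most $m^{(1+r)/4+o(1)}$. The expected number of bad or nearly bad proposals is at most $m^{1-c^2(1-r)/r+o(1)}$. The two exponents meet at $r=1/3$. ∎

For polynomial delays the two rows of Table 1 agree, so Theorem 2.2 already suffices.

**Practical considerations.** The reported set is always contained in the fallback set, so exhausting a budget only returns the algorithm to a sliding window rule. Budgets are renewed at every stage.

The transformation may also be learned online. At update $j$, fit it on an initial $o(t_j)$ of the first $s_j$ observations, and compute the proposal from the rest of them. Validity is unaffected. Conclusion (5) also persists if $\mu$ is almost surely regular for each fitted transformation. For polynomial delays it is enough that the number of observations left for the proposal, divided by $n_j$, tends to infinity. Training can then use a fraction $1-o(1)$ of the data. See the end of Section A.2.

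## 4 Lower bounds and oracle inequalities

We first consider sets $\widehat C_t=\{R\le q_t\}$, where $q_t\in[-\infty,\infty]$ is any function of $Z_1,\dots,Z_t$ and a random seed.

**Theorem 4.1.** *Suppose one of the following holds, and define $u_t$ by (1).*

*(a) The procedure satisfies (R) on all streams, and $N_t$ is from the first row of Table 1.*

*(b) It satisfies (R) on slowly changing streams, and $N_t$ is from the second row.*

*(c) It satisfies (R) on IID streams, $\widehat C_t$ uses only the observations in $(t-D_t,t]$, and $N_t=D_t$.*

*Let $\mu$ be regular and $\varepsilon\in(0,1)$. There is a prior $\Pi$ on regular laws within total variation distance $\varepsilon$ of $\mu$, not depending on the procedure, with the following property. The set $\mathcal T$ of times $t\ge3$ at which*
$$\int\mathbb P_\nu\{\nu(\widehat C_t)\le1-\alpha+(1-\varepsilon)u_t\}\,\Pi(d\nu)>\delta+\varepsilon \tag{7}$$
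*satisfies $\sum_{t\in\mathcal T}1/(t\log t)<\infty$. For polynomial delays in (a) and (b), $\Pi$ can be the point mass at $\mu$.*

*Proof.* See Section A.4. We insert small changes into a random collection of blocks, so that the data remain nearly indistinguishable from an IID stream. There are enough changes that an overly narrow procedure must miss one. ∎

Case (c) with $D_t=t$ covers every TUPAC threshold procedure. By Kronecker's lemma, $\mathcal T$ has logarithmic density zero. In particular, no valid procedure satisfies (5) for all regular laws with $1-\varepsilon$ in place of $1+\varepsilon$.

Both qualifications in (7) are needed. A procedure may concentrate its error budget on a very sparse set of times. It may also report the empty set with probability nearly $\delta$.

We next allow arbitrary Borel sets in $\mathcal Z=\mathbb R^d$, and measure their size by Lebesgue measure $L$. Let $q^*_\mu$ be the $(1-\alpha)$-quantile of the score, and let $C^*_\mu=\{R\le q^*_\mu\}$. The following condition makes $C_\mu^*$ a smallest set of content $1-\alpha$.

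**(A1)** We have $R\ge0$, and $q\mapsto L\{R\le q\}$ is an increasing bijection of $[0,\infty)$. The law $\mu$ has density $f\circ R$, where $f$ is positive, nonincreasing, and continuous near $q^*_\mu$.

Write $f^*_\mu=f(q^*_\mu)$. The standard Normal law with $R(z)=|z|$ satisfies (A1).

**Theorem 4.2.** *Let $\mu$ satisfy (A1). On streams that are eventually $\mu$, the algorithms of Theorems 2.2 and 3.1 satisfy*
$$\mathbb P\{L(\widehat C_t)\le L(C^*_\mu)+(1+\varepsilon)u_t/f^*_\mu\}\to1.$$
*Conversely, Theorem 4.1, without its last sentence, holds for procedures reporting arbitrary Borel sets when the event in (7) is replaced by*
$$\{L(\widehat C_t)\le L(C^*_\nu)+(1-\varepsilon)u_t/f^*_\nu\}.$$
*The prior is supported on laws satisfying (A1).*

*Proof.* See Section A.5. ∎

## 5 Discussion

Time-uniform PAC sets can be guaranteed to recover from changes with no first-order loss of width. This is possible down to a delay of $t/3$ on slowly changing streams and $t/2$ on arbitrary streams. Below these values the loss is given by Table 1.

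Validity holds in finite samples, but optimality is asymptotic and in probability. Since $\log\log t$ grows very slowly, the tuning (4) would need adjustment in practice. We do not address the expected-coverage version of the time-uniform guarantee.

Each stream in our lower bound has finitely many changes, but there is no fixed bound on their number. It would be useful to find the trade-off when only a few changes are allowed. Another question is what happens when changes may be chosen in response to the data, since the centering in Section 3 relies on independence between a window and its future.

## A Proofs of the main results

### A.1 Proof of Theorem 2.1

If $t\in[t_j,t_{j+1})$ is settled, the observations in $W_j$ are IID with law $\mu_t$. Undercoverage at $t$ then requires that the fallback undercovers or that a bad proposal is accepted.

Let $q$ be the smallest $(1-\alpha)$-quantile of the score under $\mu_t$, so $\mu_t\{R\ge q\}\ge\alpha$. The fallback undercovers only if $\widetilde q_j<q$. In that case at most $i$ window scores are at least $q$, with $i$ as in step 4. This has probability at most $F_j(i)\le\delta/\{2j(j+1)\}$, and these bounds sum to $\delta/2$.

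Whether update $j$ is open and whether its proposal is bad are both $\mathcal F_{s_j}$-measurable. Applying (2) at the last open update of stage $l$, if there is one, gives $\sum_{j\in J_l}\psi_j\mathbf 1\{j\text{ open}\}\le M_l$. By (3),
$$\sum_{j\in J_l}\mathbb P\{j\text{ is open and its proposal is bad}\}\le M_l.$$
Given $\mathcal F_{s_j}$, the count $S_j$ of a bad proposal stochastically dominates $\mathrm{Bin}(n_j,\alpha)$. Hence $F_j(S_j)\le y$ with conditional probability at most $y$. Stage $l$ therefore accepts a bad proposal with probability at most $\delta/\{2l(l+1)\}$. These bounds also sum to $\delta/2$. ∎

### A.2 Proof of Theorem 2.2

We use the following consequence of Kolmogorov's exponential bounds (Stout, 1974, Theorem 5.2.2). If $p\to\alpha$, $y\to0^+$ and $ny^2\to\infty$, then for either sign
$$\log\mathbb P\{\pm(\mathrm{Bin}(n,p)/n-p)\ge y\}\sim-\frac{ny^2}{2\sigma^2}. \tag{8}$$
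The next lemma serves both upper bounds.

**Lemma 1.** *Use the tuning of Theorem 2.2 or 3.1. Let the stream be eventually $\mu$, with $\mu$ regular, and put $\theta_j=\mu\{R>\widehat q_j\}$. Fix $z>0$.*

*(i) We have $\log j\sim\Lambda_{t_j}$, and $cx_j\sim u_t$ uniformly over $t\in[t_j,t_{j+1})$. The number of $i\le j$ with $t_i'>s_j$ is $O(\log^2j)$.*

*(ii) We have $\mathbb P\{\theta_j<\beta_j-zx_j\}\to0$ and $\mathbb P\{\theta_j>\beta_j+zx_j\}\le j^{-z^2(1-r)/r+o(1)}$. For $r=0$, the latter means decay faster than every power of $j$.*

*(iii) We have $\mathbb P\{S_j\ge n_j(\beta_j+zx_j)\}\le j^{-(1-r)z^2+o(1)}$.*

*(iv) If $\mathbb P\{\text{all updates in }J_l\text{ are open}\}\to1$, then (5) holds.*

We first deduce the theorem. The charges are nonnegative, and for a bad proposal $S_j$ dominates $\mathrm{Bin}(n_j,\alpha)$. This gives (3), and hence (R), on every stream.

Next, $b_j=\beta_j+(2+\varepsilon/2)cx_j$ and $4(1-r)c^2=1$. By (iii),
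$$\mathbb P\{\psi_j\ne0\}\le j^{-(1+\varepsilon/4)^2+o(1)}.$$
So all charges in $J_l$ vanish with probability tending to one. On this event, (i) and (8) bound the left side of (2) by $2^{l(c^2+o(1))}$, which is less than $M_l$ for large $l$. Part (iv) completes the proof. ∎

*Proof of Lemma 1.* (i) From (4) we get $t_{j+1}\sim t_j$, $n_j\sim d_{t_j}$ and $n_j/t_j\to r$. The index $j$ is of order $\int^{t_j}(\Lambda_t/d_t)\,dt$. This is of order $t_j^{1-\gamma}\log t_j$ for polynomial delays and $\log t_j\log\log t_j$ for proportional delays. Thus $\log j\sim\Lambda_{t_j}$. Since $d_t/c^2=N_t$, we get $cx_j\sim u_t$.

A window contains $O(\Lambda_{t_j})$ update times, which proves the last claim when $t_i'=t_i$. In Theorem 3.1, the inequality $t_i'>s_j$ implies $t_j/t_i=O(\log^2t_j)$. Consecutive update times up to $t_j$ have ratio at least $1+r/\Lambda_{t_j}$, so there are $O(\Lambda_{t_j}^2)$ such indices.

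(ii) Put $p=\beta_j+zx_j$ and choose $q$ with $\mu\{R>q\}=p$. If $\theta_j>p$, then fewer than $\lceil\beta_js_j\rceil$ of the first $s_j$ scores exceed $q$. Their number differs from a $\mathrm{Bin}(s_j,p)$ variable by at most the fixed number of times with $\mu_t\ne\mu$. By (8), the probability is at most
$$\exp\{-(1+o(1))z^2(s_j/n_j)\log j\}.$$
Finally, $s_j/n_j\to(1-r)/r$. The lower deviation is treated in the same way.

(iii) For large $j$, the conditional law of $S_j$ given $\theta_j$ is $\mathrm{Bin}(n_j,\theta_j)$. Partition the values of $(\theta_j-\beta_j)/x_j$ by a finite grid on $[0,z]$. Bound the probability of each cell by (ii) at its left endpoint, and the conditional tail of $S_j$ by (8) at its right endpoint. Use the trivial bound one for the first factor when the left endpoint is not positive, and for the second when the right endpoint is at least $z$. As the mesh tends to zero, the resulting exponent tends to
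$$\min_{0\le y\le z}\Big\{\frac{1-r}{r}y^2+(z-y)^2\Big\}=(1-r)z^2 .$$
When $r=0$, only $y=0$ contributes.

(iv) Apply (iii) with $z=\varepsilon c/8$. With probability tending to one, $S_j\le n_j\{\alpha-(1+3\varepsilon/8)cx_j\}$. By (8), this implies
$$F_j(S_j)\le j^{-(1+3\varepsilon/8)^2c^2+o(1)}.$$
The acceptance level is $j^{-(1+\varepsilon/4)^2c^2+o(1)}$, so the proposal is accepted with probability tending to one. On acceptance, (i) and (ii) give
$$\mu(\widehat C_t)\le1-\theta_j=1-\alpha+(1+\varepsilon/2+o_{\mathbb P}(1))u_t. \tag{9}$$
This proves (5). ∎

A transformation learned as in Section 3 is $\mathcal F_{s_j}$-measurable, so Section A.1 applies unchanged. In (ii), condition on the training data and replace $s_j$ by the number of observations used for the proposal. Its ratio to $n_j$ has the same limit. No other step of Sections A.2 and A.3 changes.

### A.3 Proof of Theorem 3.1

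*Validity.* Condition on $\mathcal F_{s_j}$. Let $p_i,p_i'$ be the probabilities that the two scores of pair $i$ exceed $\widehat q_j$. On a slowly changing stream,
$$\sum_i|p_i-p_i'|\le t_j/\log^2t_j=k_je_j .$$
Given also the coins, the variables $Y_j$, $Y_j'$ and $\widehat\pi_j$ are independent. Let $y,y'$ be the conditional means of the first two.

To compare these means, represent the two indicators of pair $i$ as $\mathbf 1\{U_i<p_i\}$ and $\mathbf 1\{U_i<p_i'\}$, with independent uniform variables $U_i$. This preserves the law of each half separately. Write the coins as signs $\chi_i$. Since $h_j$ is $k_j^{-1/2}$-Lipschitz,
$$(y-y')^2\le\frac1{k_j}\mathbb E_U\Big[\Big(\sum_i\chi_i\big(\mathbf 1\{U_i<p_i\}-\mathbf 1\{U_i<p_i'\}\big)\Big)^2\Big].$$
Averaging over the coins removes the cross terms, so $\mathbb E(y-y')^2\le e_j$. Because $4(y-\widehat\pi_j)(y'-\widehat\pi_j)\ge-(y-y')^2$, the conditional mean of $\psi_j$ is nonnegative.

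If the proposal is bad, then $y=y'\ge\pi_j(\alpha)$. Either the indicator in (6) equals one, or $4(y-\widehat\pi_j)^2\ge\pi_j(\alpha)^2$. In both cases the conditional mean of $\psi_j$ is at least one. This proves (3), and Theorem 2.1 gives (R).

*Efficiency.* We verify the hypothesis of Lemma 1(iv). Put $m=2^l$ and let $l\to\infty$. All estimates below are uniform over $j\in J_l$. Since $k_j\sim n_j/2$ and $k_j^{-1/2}=o(x_j)$, formula (8) gives, for fixed $z\ge0$,
$$\pi_j(\alpha-zx_j)=m^{-(a+z)^2/2+o(1)}. \tag{10}$$
In particular, $\bar\psi_j=m^{a^2+o(1)}$. By Lemma 1(i), the terms $\bar\psi_i$ in (2) total at most $m^{a^2+o(1)}$.

The remaining terms in (2) form an initial partial sum of the charges in $J_l$. Define
$$X_j=(Y_j-\pi_j(\theta_j))(Y_j'-\pi_j(\theta_j)).$$
The map $y\mapsto(Y_j-y)(Y_j'-y)$ is 2-Lipschitz on $[0,1]$. Also, $\widehat\pi_j>\pi_j(\alpha)/2$ implies that $\pi_j(\theta_j)$ or $|\widehat\pi_j-\pi_j(\theta_j)|$ exceeds $\pi_j(\alpha)/4$. Hence
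$$\psi_j\le\frac{4X_j}{\pi_j(\alpha)^2}+\frac{12|\widehat\pi_j-\pi_j(\theta_j)|+e_j}{\pi_j(\alpha)^2}+\mathbf 1\{\pi_j(\theta_j)>\pi_j(\alpha)/4\}. \tag{11}$$
We bound the three terms in turn.

*First term.* We have $\mathbb E[X_j\mid\mathcal F_{s_j}]=0$. By Lemma 1(iii),
$$\mathbb EX_j^2\le\mathbb E\,\pi_j(\theta_j)^2=\mathbb E[Y_jY_j']\le\mathbb P\{S_j\ge2k_jb_j\}\le m^{-(1-r)(c+a)^2+o(1)}.$$
By Lemma 1(i), $J_l$ splits into $m^{o(1)}$ residue classes within which the windows are disjoint. In each class the terms are martingale differences. Doob's inequality bounds the expected maximal absolute partial sum over $J_l$ by the square root of
$$m^{1+2a^2-(1-r)(c+a)^2+o(1)}.$$
Here $(c+a)^2=1/(1+r)$ and $a^2=(1-r)^2/\{4(1+r)\}$. The exponent is therefore $(1+r)/2+o(1)=2c^2+o(1)$, and the bound is $m^{c^2+o(1)}$.

*Second term.* Coupling binomial variables shows that $\pi_j$ is $\sqrt{k_j}$-Lipschitz. Therefore
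$$\mathbb E|\widehat\pi_j-\pi_j(\theta_j)|\le\sqrt{\frac{k_j}{t_j\log^2t_j}}\le\frac1{\log t_j}=m^{-1+o(1)}.$$
Also $e_j=O(1/\log^2t_j)$. The expected sum of the second terms is at most $m^{a^2+o(1)}$.

*Third term.* By (10) with $z=\varepsilon c/2$, the indicator vanishes for large $l$ unless $\theta_j>\alpha-\varepsilon cx_j/2=\beta_j+cx_j$. By Lemma 1(ii), the expected sum is at most
$$m^{1-c^2(1-r)/r+o(1)}\le m^{c^2+o(1)}.$$
The last step uses $c^2\ge r$, which is equivalent to $r\le1/3$.

Since $a\le c$, the positive part of the maximum over $J_l$ of the left side of (2) has expectation at most $m^{c^2+o(1)}=o(M_l)$. Markov's inequality and Lemma 1(iv) finish the proof. ∎

### A.4 Proof of Theorem 4.1

The argument rests on a lemma that applies to arbitrary set-valued procedures.

Fix a law $\nu$ and times $\tau_0<\tau_1<\cdots$. Call $(\tau_{j-1},\tau_j]$ block $j$. Let $P_j$ be the IID law with marginal $\nu$ on this block, and let $Q_j,H_j$ be product laws equivalent to $P_j$. Let $\nu_j$ be the last marginal of $Q_j$. Assume either that $Q_j=P_j$ for all $j$, or that each interval $(\tau_j-D_{\tau_j},\tau_j]$ lies in block $j$ and $Q_j$ has marginal $\nu_j$ throughout it. Put
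$$\ell_j=dQ_j/dP_j,\qquad E_j=\{\nu_j(\widehat C_{\tau_j})<1-\alpha\}.$$
Under $\mathbb P^{(j)}$, the data are IID from $\nu$ before block $j$, and block $j$ is drawn independently from $H_j$.

**Lemma 2.** *Let $J$ be a finite set of blocks, with weights $\omega_j\ge0$ of total $\Omega>0$. Suppose numbers $\kappa_j$ and $\zeta$ satisfy*
$$w_j:=\omega_je^{\kappa_j}<1,\qquad H_j\{dH_j/dQ_j>e^{\kappa_j}\}\le\zeta\qquad(j\in J).$$
*Then*
$$\frac1\Omega\sum_{j\in J}\omega_j\mathbb P^{(j)}(E_j)\le\delta+\frac1\Omega+\zeta+\Delta$$
*in each of the following cases.*

*(a) Goal (R) holds on all streams, and $\Delta=\sum_{j\in J}w_jQ_j\{w_j\ell_j>1\}$.*

*(b) Goal (R) holds on every stream obtained from $\mathbb P_\nu$ by replacing some of the $P_j$, $j\in J$, by $Q_j$, and $\Delta=\{\exp(\sum_{j\in J}w_j^2\mathbb E_{Q_j}\ell_j)-1\}^{1/2}$.*

*(c) Goal (R) holds under $\mathbb P_\nu$, all $Q_j=P_j$, and $\Delta=0$.*

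We deduce the theorem before proving the lemma. Case (a) with $\rho\ge1/2$ and case (b) with $\rho\ge1/3$ follow from case (c) with $D_t=t$. We may therefore assume $\rho<1/2$ in (a) and $\rho<1/3$ in (b).

*Step 1: the prior.* Fix a small $\xi>0$ with $4\xi<\alpha$ and $2\xi\le\varepsilon$. Choose a sublevel set $A$ of $R$ with $\mu(A^c)=\alpha-\xi$, and define
$$\mu^p=(1-p)\,\mu(\cdot\mid A)+p\,\mu(\cdot\mid A^c).$$
Likelihood ratios in this family are those of Bernoulli laws. Let $\Pi$ be the law of $\mu^p$ for $p$ uniform on $I=[\alpha-3\xi,\alpha-2\xi]$.

Put $v_t=(1-\varepsilon/2)u_t$. For large $t$, every $p'\in[\alpha-4\xi,\alpha-\xi]$ and every sublevel set $C$ satisfy
$$\mu^{p'}(C)\le1-\alpha+(1-\varepsilon)u_t\quad\Longrightarrow\quad\mu^{p'+v_t}(C)<1-\alpha. \tag{12}$$
Indeed, the hypothesis forces $C\subset A$, so
$$\mu^{p'+v_t}(C)=\Big(1-\frac{v_t}{1-p'}\Big)\mu^{p'}(C)<1-\alpha+(1-\varepsilon)u_t-\frac{1-\alpha}{1-p'}\,v_t .$$
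The right side is at most $1-\alpha$ if $\xi$ is small.

*Step 2: the blocks.* Suppose, for a contradiction, that $\sum_{t\in\mathcal T}1/(t\log t)=\infty$. Start with a large $\tau_0\in\mathcal T$. Let $\tau_{j+1}$ be the first element of $\mathcal T$ that is at least $\tau_j+2D_{\tau_j}$ if $\rho=0$, or at least $\tau_j\log\tau_j$ if $\rho>0$.

The elements of $\mathcal T$ in $[\tau_j,\tau_{j+1})$ contribute $O(\tau_j^{\gamma-1})$ to the divergent sum in the first case, and $O(\log\log\tau_j/\log\tau_j)$ in the second. Thus
$$\sum_je^{-(1-\eta)\Lambda_{\tau_j}}=\infty\quad\text{for every }\eta>0. \tag{13}$$
If $\rho<1$, the interval $(\tau_j-D_{\tau_j},\tau_j]$ lies in block $j$. If $\rho>0$, then $\tau_{j-1}=O(\tau_j/\log\tau_j)$.

*Step 3: the three laws.* Fix $p\in I$, take $\nu=\mu^p$, and abbreviate $v=v_{\tau_j}$ and $\Lambda=\Lambda_{\tau_j}$. Call the times in block $j$ after $\tau_j-D_{\tau_j}$ *recent*, and the others *old*. All marginals will belong to the family of Step 1.

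At recent times, $H_j$ has parameter $p'$ and $Q_j$ has parameter $p'+v$. The table defines $p'$, the parameters at old times, and two constants $U,V\ge0$.

| Case | $p-p'$ | $H_j$, old times | $Q_j$, old times | $U^2$ | $V^2$ |
|---|---|---|---|---|---|
| (a) | $2\rho v$ | $p'$ | $p'+\frac{\rho v}{1-\rho}$ | $\frac1{4(1-\rho)^2}$ | $\frac{(1-2\rho)^2}{4(1-\rho)^2}$ |
| (b) | $\frac{2\rho v}{1+\rho}$ | $p'$ | $p'+\frac{\rho v}{1+\rho}$ | $\frac{1+3\rho}{4(1+\rho)}$ | $\frac{1-\rho}{4(1+\rho)}$ |
| (c) | $v$ | $p$ | $p$ | $1$ | $0$ |

Note that $U+V=1$ in (a), while $2U^2+2V^2=1$ in (b).

For two of these product laws, let $\|G-G'\|^2$ be the sum of squared differences of their parameters, divided by $2\sigma^2$. There are $(1+o(1))D_{\tau_j}$ recent times. If $\rho>0$, there are $(1-\rho+o(1))\tau_j$ old times. If $\rho=0$, the three laws agree at old times. Substituting $N_t$ gives
$$\|H_j-Q_j\|^2=(1+o(1))(1-\varepsilon/2)^2U^2\Lambda,\qquad\|Q_j-P_j\|^2=(1+o(1))(1-\varepsilon/2)^2V^2\Lambda .$$

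For fixed $\lambda>0$, Taylor expansion gives, uniformly on compact subsets of $(0,1)$,
$$\log\mathbb E_{\mu^{q}}\Big(\frac{d\mu^{q}}{d\mu^{q'}}\Big)^\lambda=\lambda(1+\lambda)\frac{(q-q')^2}{2q'(1-q')}+O(|q-q'|^3).$$
Choose $\xi$ and $\eta\in(0,1/2)$ so small that
$$\frac{(1-\varepsilon/2)^2\sigma^2}{q(1-q)}<(1-\eta)(1-2\eta)\quad\text{for all }q\in[\alpha-4\xi,\alpha].$$
Put $\Gamma=(1-2\eta)\Lambda$. For fixed $\lambda$ and large $j$, uniformly in $p$,
$$\log\mathbb E_{H_j}\Big(\frac{dH_j}{dQ_j}\Big)^\lambda\le\lambda(1+\lambda)(1-\eta)U^2\Gamma,\qquad\log\mathbb E_{Q_j}\ell_j^\lambda\le\lambda(1+\lambda)V^2\Gamma. \tag{14}$$

*Step 4: applying the lemma.* Set $\kappa_j=U^2\Gamma$ and $\Omega=2/\varepsilon$. By (13), there are finite sets $J$ with $\min J$ arbitrarily large, and weights $0\le\omega_j\le e^{-\Gamma-\eta\Lambda}$ of total $\Omega$. They do not depend on $p$. Since $U\le1$, we have $w_j<1$. In what follows, let $\min J\to\infty$.

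Markov's inequality and (14) with $\lambda=\eta$ give
$$H_j\{dH_j/dQ_j>e^{\kappa_j}\}\le e^{-\eta^3\kappa_j}.$$
So we can take $\zeta\to0$.

In case (a), use $\lambda=U/V\ge1$. Because $U+V=1$, we have $(1+\lambda)U^2+\lambda(1+\lambda)V^2=\lambda$. Hence
$$w_jQ_j\{w_j\ell_j>1\}\le w_j^{1+\lambda}\mathbb E_{Q_j}\ell_j^\lambda\le\omega_j^{1+\lambda}e^{\lambda\Gamma}\le\omega_je^{-\eta\Lambda}.$$

In case (b), use $\lambda=1$ to get
$$w_j^2\mathbb E_{Q_j}\ell_j\le\omega_j^2e^{(2U^2+2V^2)\Gamma}\le\omega_je^{-\eta\Lambda}.$$
The streams in Lemma 2(b) have at most three changes per block of $J$ and no others. The number of blocks starting before $t$ is $O(t^{1-\gamma})$ or $O(\log t)$. These streams are therefore slowly changing once $\min J$ is large.

In every case, then, $\Delta\to0$. Lemma 2 gives, uniformly in $p$,
$$\frac1\Omega\sum_{j\in J}\omega_j\mathbb P^{(j)}(E_j)\le\delta+\varepsilon/2+o(1). \tag{15}$$

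*Step 5: returning to IID data.* We claim that $\mathbb P^{(j)}(E_j)=\mathbb P_{\mu^{p'}}(E_j)+o(1)$, uniformly in $p$. In (a) and (b) with $\rho=0$ the two laws coincide. In (c) with $\rho<1$ they coincide on the observations that $\widehat C_{\tau_j}$ uses. In the remaining cases they differ only on the first $\tau_{j-1}$ observations. Pinsker's inequality then bounds their distance by $O(v\sqrt{\tau_{j-1}})=o(1)$.

By (12), $E_j$ contains the event in (7) for the law $\mu^{p'}$ and time $\tau_j$. The shift $p-p'$ does not depend on $p$ and tends to zero. So averaging over $p\in I$ differs by $o(1)$ from averaging over $p'\in I$. Since $\tau_j\in\mathcal T$, the average of the left side of (15) is at least $\delta+\varepsilon-o(1)$. This is a contradiction.

When $\rho=0$ in (a) or (b), we have $p'=p$ and no averaging is needed. Taking $p=\alpha-\xi$, for which $\mu^p=\mu$, proves the last assertion. ∎

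*Proof of Lemma 2.* Independently for $j\in J$, make block $j$ *active* with probability $w_j$. Draw an active block from $Q_j$ and an inactive block from a law $P_j'$. Draw all other observations from $\nu$. Call the resulting joint law $\mathbb M$.

In cases (b) and (c), take $P_j'=P_j$. The $\chi^2$-divergence of the data law from $\mathbb P_\nu$ is
$$\prod_{j\in J}\{1+w_j^2(\mathbb E_{Q_j}\ell_j-1)\}-1.$$
So their total variation distance is at most $\Delta$.

In case (a), let $P_j'$ be proportional to $(P_j-w_jQ_j)_+$, a measure of mass at least $1-w_j$. Then
$$w_jQ_j+(1-w_j)P_j'\le P_j+(w_jQ_j-P_j)_+ .$$
The last measure has mass at most $w_jQ_j\{w_j\ell_j>1\}$. The distance from $\mathbb P_\nu$ is therefore again at most $\Delta$. Although $P_j'$ need not be a product law, it is a mixture of products of point masses.

In every case, $\mathbb M$ is thus a mixture of streams on which (R) holds and on which $\tau_j$ is settled whenever block $j$ is active. Say that block $j$ *fails* if it is active and $E_j$ occurs. Let $B$ be the event that some block fails. Then $\mathbb M(B)\le\delta$.

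Let $\varphi_j$ be the probability of $E_j$ given the seed and the data before block $j$, when that block is drawn from $H_j$. Then $\mathbb P^{(j)}(E_j)=\mathbb E_\nu\varphi_j$. Every event $E$ of block $j$ satisfies $H_j(E)\le e^{\kappa_j}Q_j(E)+\zeta$. So under $\mathbb M$, given everything before block $j$, that block fails with probability at least
$$w_je^{-\kappa_j}(\varphi_j-\zeta)_+=\omega_j(\varphi_j-\zeta)_+ .$$
Decomposing $B$ according to the first failing block gives
$$1\ge\mathbb M(B)\ge\mathbb E_{\mathbb M}\Big[\mathbf 1_{B^c}\sum_{j\in J}\omega_j(\varphi_j-\zeta)_+\Big].$$
The average $\bar\varphi=\Omega^{-1}\sum_{j\in J}\omega_j\varphi_j$ lies in $[0,1]$. It follows that $\mathbb E_{\mathbb M}\bar\varphi\le\delta+\zeta+1/\Omega$. Finally, $\mathbb E_\nu\bar\varphi\le\mathbb E_{\mathbb M}\bar\varphi+\Delta$. ∎

### A.5 Proof of Theorem 4.2

By (9), the reported threshold is at most $q^*_\mu+o_{\mathbb P}(1)$. The density on $\widehat C_t\setminus C^*_\mu$ is therefore at least $(1-o_{\mathbb P}(1))f^*_\mu$. The two sets are nested, so (9) also bounds the $\mu$-measure of this difference by $(1+\varepsilon/2+o_{\mathbb P}(1))u_t$. This proves the upper bound.

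For the lower bound, the form of the reported set entered Section A.4 only through (12). For $p\le\alpha-\xi$, the density of $\mu^p$ is a positive nonincreasing function of $R$. For small $\xi$, the laws in the support of $\Pi$ satisfy (A1).

Let $C$ be a Borel set with
$$L(C)\le L(C^*_{\mu^{p'}})+(1-\varepsilon)u_t/f^*_{\mu^{p'}},$$
and let $C'$ be the sublevel set of $R$ with $L(C')=L(C)$. Outside $C^*_{\mu^{p'}}$, the density of $\mu^{p'}$ is at most $f^*_{\mu^{p'}}$. Hence $\mu^{p'}(C')\le1-\alpha+(1-\varepsilon)u_t$.

In Section A.4 we have $p'\le\alpha-2\xi$, so $p'+v_t\le\alpha-\xi$ for large $t$. The set $C'$ thus has the largest $\mu^{p'+v_t}$-measure among sets of its size. By (12),
$$\mu^{p'+v_t}(C)\le\mu^{p'+v_t}(C')<1-\alpha .$$
This implication replaces (12), and the rest of Section A.4 applies unchanged. ∎
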